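# Quantum Online Convex Optimization without Uncomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for zeroth-order online convex optimization reach regret $O(\sqrt T)$ in every dimension $n$ with $O(1)$ queries per round. They rely on an oracle that erases its intermediate results, although this oracle is supplied by the adversary. We ask what remains of the advantage if, on every call, the adversary keeps $r$ intermediate numbers, each an unknown convex function of the query point. (i) With $r+1$ queries per round, a quantum player still attains regret $\sqrt T+1$, and $O(\log T)$ for strongly convex losses. The kept numbers may have nearly twice as many bits as the loss value. (ii) This count is exact once they have logarithmically many more bits than the loss value. Every quantum player making $k\le r$ queries can then be simulated with $k$ classical queries, and has regret $\Omega(\sqrt{nT/k})$. (iii) The factor of two in precision is also asymptotically sharp. Beyond it, a single kept number removes the advantage for every $k\le n$.

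## 1. Introduction

Jordan's algorithm [2] estimates a gradient in $\mathbb R^n$ from one quantum evaluation, where finite differences need $n+1$ values. It underlies quantum speedups for convex optimization [3, 4, 5]. He, Yang, Zhang and Li [1] brought it to the online setting and removed the dimension from the regret of multi-point bandit optimization.

Their adversary is quantum, and it chooses each loss after seeing the player's move. In one respect, however, it cooperates: it evaluates the loss on a superposition and retains no trace of the calculation. Offline, a user who owns the circuit can run it backwards to erase such traces. An online player cannot force an opponent to do so, and even one retained number can make the branches of Jordan's superposition almost orthogonal. This paper determines the price of each number that is not uncomputed.

### 1.1. Online convex optimization

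In round $t=1,\dots,T$, the player picks $x_t$ in a closed convex set $\mathcal K\subset\mathbb R^n$. The adversary picks a convex loss $f_t$, and the player then makes $k$ oracle calls. The regret is
$$\sum_{t=1}^T f_t(x_t)-\min_{y\in\mathcal K}\sum_{t=1}^T f_t(y).$$
A *completely adaptive* adversary chooses after seeing $x_t$. An *oblivious* one makes all its choices in advance. Our upper bounds hold against the former and our lower bounds against the latter.

We scale the diameter $D$ of $\mathcal K$ and the Lipschitz constant $G$ to $1$, and assume $0\in\mathcal K$. Losses are convex and $1$-Lipschitz on the ball $\Omega$ of radius $2$ about $0$.

### 1.2. Related work

**Classical feedback.** Gradients give regret $\sqrt T$ [7], and $O(\alpha^{-1}\log T)$ for $\alpha$-strongly convex losses [8]. Multi-point feedback was introduced in [9]. With $2\le k\le n$ values per round the known rate is $O(\sqrt{nT/k})$ [10, 11], and [10] gives corresponding stochastic lower bounds.

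**Clean quantum oracles.** The algorithm of [1] attains the gradient-feedback rates with four calls per round, two of which are for uncomputation. Exp-concave losses are treated in [6], and inexact values in [3, 4, 5]. None of these oracles leaves intermediate results with an opponent. For oracles that do, we know of no earlier bound better than the classical one.

**Imperfect oracles.** Quantum speedups can disappear when calls fail at random [12], when inverses are unavailable [13], or when calls leave random garbage [14]. The closest positive result comes from metrology. Sekatski, Wölk and Dür [15] cancel $r$ noise fields with $r+1$ sensors, using a probe state designed from the known spatial profiles of the noise. Here the profiles are unknown, nonlinear and changed every round, and the signal is a vector in $\mathbb R^n$. Our decoding problem also resembles communication under additive errors of low rank [16].

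| Paper | Feedback per round | Regret |
|---|---|---|
| [7] | Gradient | $O(\sqrt T)$ |
| [10, 11] | $k$ classical queries, $2\le k\le n$ | $O(\sqrt{nT/k})$ |
| [1] | $O(1)$ clean quantum queries | $O(\sqrt T)$ |
| This work | $r+1$ quantum queries, $r$ numbers kept | $\le\sqrt T+1$ |
| This work | $k\le r$ quantum queries, $r$ numbers kept | $\Omega(\sqrt{nT/k})$ |

*Table 1. Regret for convex losses. The last two rows refer to regime II below.*

### 1.3. Problem setting and our contributions

Fix $1\le r\le n$ and two rounding steps $\Delta,\Gamma>0$. Together with the loss $f$ of a round, the adversary chooses convex $1$-Lipschitz *garbage functions* $h_1,\dots,h_r$ on $\Omega$, and rounding offsets $\theta_{ji}\in[0,1)$. Call $j$ of the round is the isometry
$$|x\rangle|q\rangle\longmapsto|x\rangle\,|q+\tilde f_j(x)\rangle\,|\tilde h_j(x)\rangle_{\mathsf E},$$
where
$$\tilde f_j=\Delta\lfloor f/\Delta+\theta_{j0}\rfloor,\qquad \tilde h_j=\big(\lfloor h_i/\Gamma+\theta_{ji}\rfloor\big)_{i=1}^r .$$
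The register $\mathsf E$ is new in each call and stays with the adversary, who may use it in later rounds. There are no inverse calls. A point outside $\Omega$ is treated as its projection onto $\Omega$. The player may use real-valued registers or any finite grid. A *classical query* returns $f(x)$ exactly at one point of $\Omega$.

Let $\delta\in(0,1)$ be the failure probability and $C_0$ a large absolute constant. Throughout,
$$M=C_0n^3T^2/\delta,\qquad \Delta\le M^{-26}.$$
Thus $O(\log(nT/\delta))$ fractional bits of the loss suffice. There are three regimes, each with a critical number of calls $k^*$.

| Regime | Condition | Bits of a kept number, relative to the loss | $k^*$ |
|---|---|---|---|
| I | $\Gamma\ge M^9\Delta$ | fewer | $1$ |
| II | $M^{26}\Delta^2\le\Gamma\le M^{-5}\Delta$ | between once and twice as many | $r+1$ |
| III | $\Gamma\le\Delta^2/\big(12^nM^{10}\ln(1/\Delta)\big)$ | more than twice as many | $n+1$ |

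If $\Gamma=\Delta^\gamma$ and $\Delta\to0$, these are the cases $\gamma<1$, $1<\gamma<2$ and $\gamma>2$. We prove the following.

- **(i)** With $k^*$ calls per round, the regret is at most $\sqrt T+1$ with probability $1-\delta$ (Theorem 1), and it is logarithmic for strongly convex losses (Theorem 2). In fact $r+1$ calls suffice for all $\Gamma\ge M^{26}\Delta^2$.
- **(ii)** With $k<k^*$ calls, garbage drawn independently of the losses reduces every quantum player to one that makes $k$ classical queries (Theorem 3). The regret is then $\Omega(\sqrt{nT/k})$ (Theorem 4).
- **(iii)** If the adversary simply measures the returned loss value, two calls give regret $\sqrt T+1$, while one call gives linear regret (Corollary 1).

In regime II, therefore, the first $r$ calls give no quantum advantage, and the next call restores all of it. The count $r+1$ joins Jordan's algorithm, at $r=0$, to finite differences, at $r=n$.

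The algorithm works as follows. Near a random point, convex functions are almost affine [18, 3]. The garbage then depends on $x$ only through its projection onto a subspace $W$ of dimension at most $r$. As in Simon's algorithm [17], this invariance confines the Fourier spectrum: the garbage adds a vector of $W$ to Jordan's outcome. That vector may be far larger than the signal, but any $r+1$ such vectors are linearly dependent. Some combination of $r+1$ outcomes is therefore undisturbed. The player does not know $W$, and identifies the combination by checking $r$ random directional derivatives. These cost no further calls, because one call can return both a Fourier sample and a function value.

For the converse we adapt Zhandry's method of recording queries [19]. We show that the random coefficients of the garbage hold a record from which every query point can be decoded, so measuring those points changes almost nothing.

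Section 2 gives the algorithm and Section 3 the converse. Appendix A collects notation. The theorems are proved in the text and the lemmas in Appendix B.

## 2. Online convex optimization with oracles that keep garbage

### 2.1. Algorithm

Let $\psi_\sigma$ be the square root of the density of $N(0,\sigma^2I)$. Set
$$R=M^{-2},\qquad\Lambda=(M\Delta)^{-1},\qquad\sigma=M^6\Delta,\qquad s=M^7\Delta,\qquad\rho=M^{10}\Delta .$$

> **Algorithm 1.** Input: an integer $m\ge0$ and step sizes $\eta_t$. Choose $x_1\in\mathcal K$. In round $t$:
>
> 1. Play $x_t$.
> 2. Independently draw $z\sim N(x_t,R^2I)$, $u_1,\dots,u_m\sim N(0,I)$ and $\nu_0,\dots,\nu_m\sim N(0,1)$. Put $u_0=0$ and $z_j=z+\rho u_j$.
> 3. For $j=0,\dots,m$, call the oracle on the state with wavefunction
> $$\psi_\sigma(x-z_j)\,\psi_s(q)\,e^{-i\Lambda\nu_jq}.$$
> Measure the first register in the Fourier basis and divide the outcome by $\Lambda$ to get $p_j$. Measure the second in the standard basis to get $y_j$.
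> 4. Write $p(c)=\sum_{j=0}^mc_jp_j$. Among $c\in\mathbb R^{m+1}$ with $\langle\nu,c\rangle=1$ and $\|c\|\le M$, find $\hat c$ minimizing
> $$\sum_{j=1}^m\Big(\langle u_j,p(c)\rangle-\frac{y_j-y_0}{\rho}\Big)^2 .$$
> Let $\hat g_t$ be the projection of $p(\hat c)$ onto the unit ball, or $0$ if no $c$ is feasible.
> 5. Let $x_{t+1}$ be the projection of $x_t-\eta_t\hat g_t$ onto $\mathcal K$.

The $m+1$ calls are nonadaptive and act on unentangled probes. Step 4 is a convex least-squares problem. We call $m$ *admissible* in each of three cases:

- $m=0$ and $\Gamma\ge M^9\Delta$;
- $m=r$ and $\Gamma\ge M^{26}\Delta^2$;
- $m=n$.

In particular, $m=k^*-1$ is admissible in all three regimes.

Being close to an affine function is not enough for a garbage function, since rounding can turn a tiny error into an orthogonal state. Part (b) of the first lemma shows that a *rounded* convex function still depends locally on one linear form.

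**Lemma 1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, let $z\sim N(x,R^2I)$, and fix $v\in\mathbb R^n$ and $\epsilon\in(0,1)$. Put $a=\langle\nabla h(z),v\rangle$. Let $[a]=a$ if $|a|>\epsilon\Gamma$, and $[a]=0$ otherwise.*

*(a) The remainder $B=h(z+v)-h(z)-a$ is nonnegative, and $\mathbb EB\le\|v\|^2/R$.*

*(b) We have*
$$\Pr\left[\Big\lfloor\frac{h(z+v)}\Gamma\Big\rfloor\ne\Big\lfloor\frac{h(z)+[a]}\Gamma\Big\rfloor\right]\le\epsilon+\frac{3\|v\|}R+\frac{\|v\|^2}{R\epsilon\Gamma}.$$

We also use a standard estimate for random matrices.

**Lemma 2.** *A $k\times k$ matrix whose entries are independent, with densities at most $1/2$, has least singular value at least $1/M$ with probability at least $1-k^2/M$.*

In the next two lemmas we fix a round, condition on the past and on the adversary's choices, and write $f=f_t$ and $g=\nabla f(z)$.

**Lemma 3.** *Let $m$ be admissible. The law of $(z,u,\nu,p,y)$ is within total variation $O(n^2/M)$ of a law in which $(z,u,\nu)$ has the same distribution and*
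$$p_j=\nu_jg+w_j+e_j,\qquad y_j=f(z)+\rho\langle g,u_j\rangle+s\zeta_j. \tag{1}$$
*Here all $w_j$ lie in a subspace $W$ of dimension at most $m$ that depends only on $z$. The tuple $(w_0,\dots,w_m)$ is independent of $\nu$. Moreover $\mathbb E\|e_j\|^2\le nM^{-10}$ and $\zeta_j\sim N(0,1)$.*

No bound on $\|w_j\|$ is needed to decode (1).

**Lemma 4.** *Let $m$ be admissible. With probability at least $1-\delta/T$, we have $\|\hat g_t-g\|\le5/M$ and $\|z-x_t\|\le1/M$. On this event, if $f$ is $\alpha$-strongly convex on $\Omega$ for some $\alpha\ge0$, then for all $y\in\mathcal K$,*
$$f(x_t)-f(y)\le\langle\hat g_t,x_t-y\rangle-\frac\alpha2\|x_t-y\|^2+\frac8M. \tag{2}$$

### 2.2. Analysis for general convex loss functions

**Theorem 1.** *Let $m$ be admissible and $\eta_t=1/\sqrt T$. Algorithm 1 makes $m+1$ calls per round. Against a completely adaptive adversary, its regret is at most $\sqrt T+1$ with probability at least $1-\delta$.*

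*Proof.* By a union bound, (2) holds in all rounds with probability at least $1-\delta$. The rest is the argument of [7]. Fix $y\in\mathcal K$ and let $d_t=\|x_t-y\|^2$. Projection does not increase distances and $\|\hat g_t\|\le1$, so
$$d_{t+1}\le d_t-2\eta_t\langle\hat g_t,x_t-y\rangle+\eta_t^2 .$$
Together with (2), this gives
$$f_t(x_t)-f_t(y)\le\frac{d_t-d_{t+1}}{2\eta_t}-\frac\alpha2d_t+\frac{\eta_t}2+\frac8M. \tag{3}$$
Take $\alpha=0$ and sum over $t$. The total is at most $\sqrt T/2+\sqrt T/2+8T/M\le\sqrt T+1$. ∎

**Remark 1 (qubits).** Real-valued registers are only a convenience. Replace the wavefunctions by step functions on the grids $z+\Delta^2\mathbb Z^n$ and $\Delta\mathbb Z$, cut off at distance $1$ from their centres, and evaluate the oracle at grid points. Lemma 1(b), applied to the displacement from a point to its grid point, shows that each kept number changes with probability $O(M^{-2})$. Hence Lemma 3 is unaffected.

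The Fourier transform of a step function is a periodic function times a known factor. It can therefore be sampled using a random linear phase, a quantum Fourier transform and classical post-processing. This takes $O(n\log(1/\Delta))$ qubits.

**Remark 2 (nonconvex garbage).** If the offsets are uniform and independent of the functions, each $h_i$ may be a difference of two convex $1$-Lipschitz functions. After scaling, this includes every smooth function on $\Omega$. Indeed, $h_i$ and its tangent then round differently with probability at most $\mathbb E|B|/\Gamma$. Lemma 1(a) thus replaces Lemma 1(b) in the proof of Lemma 3.

### 2.3. Analysis for $\alpha$-strongly convex loss functions

**Theorem 2.** *Let $m$ be admissible, let the losses be $\alpha$-strongly convex on $\Omega$, and take $\eta_t=1/(\alpha t)$. With probability at least $1-\delta$, the regret of Algorithm 1 is at most $(1+\ln T)/(2\alpha)+1$.*

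*Proof.* As in [8], the first two terms on the right of (3) equal $\frac\alpha2\big((t-1)d_t-td_{t+1}\big)$, so their sum over $t$ is nonpositive. The other terms sum to at most $(1+\ln T)/(2\alpha)+8T/M$. ∎

## 3. Reduction to classical zeroth-order oracles

In this section the player is arbitrary. It may adapt its calls, entangle them, and keep quantum memory between rounds.

The adversary draws all offsets independently and uniformly, and discards $\mathsf E$. For $\theta$ uniform on $[0,1)$,
$$\Pr\big[\lfloor a+\theta\rfloor=\lfloor a'+\theta\rfloor\big]=(1-|a-a'|)_+=\mathbb E\,e^{i\mu(a-a')}, \tag{4}$$
where $\mu$ has the Fejér density $(1-\cos\mu)/(\pi\mu^2)\le1/(2\pi)$. So discarding the garbage of call $j$ has the same effect as applying the phase $e^{i\langle\mu_j,h(x)\rangle/\Gamma}$. Here $h=(h_1,\dots,h_r)$, and $\mu_1,\dots,\mu_k\in\mathbb R^r$ have independent Fejér entries.

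We use garbage of the form
$$h=h^0+\sum_{c=1}^N\xi_c\phi_c,$$
with fixed continuous maps $h^0,\phi_c:\Omega\to\mathbb R^r$. Put $L=\sqrt{2\ln(2NM^2)}$. The family is *legal* if each $h_i$ is convex and $1$-Lipschitz whenever $\|\xi\|_\infty\le L$. The adversary draws $\xi\sim N(0,I_N)$ conditioned on this event.

Define $b_j(x)=\big(\langle\mu_j,\phi_c(x)\rangle/\Gamma\big)_{c=1}^N$. The *record* of a tuple $(a_1,\dots,a_k)\in\Omega^k$ is $\sum_jb_j(a_j)$. We call $\mu$ *resolving* if, for all pairs of tuples,
$$\Big\|\sum_jb_j(a_j)-\sum_jb_j(a_j')\Big\|_\infty\le2L\quad\Longrightarrow\quad\max_j\|a_j-a_j'\|\le\frac\Delta{M^3}. \tag{5}$$

**Lemma 5.** *Let $k\le n$, and take a legal family for which $\mu$ is resolving with probability at least $1-n^2/M$. Every quantum procedure making $k$ calls can be replaced by one making $k$ classical queries. For every loss $f$ and every input state, the two outputs are within trace distance $O(n^3/M)$.*

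**Theorem 3.** *Suppose that $k\le r$ in regime II, or that $k\le n$ in regime III. There is a distribution of garbage and offsets, independent of the player and the losses, with the following property. If it is sampled afresh each round, then every quantum player making $k$ calls per round has a classical counterpart making $k$ queries per round. For every rule that chooses $f_t$ from the plays so far, the two laws of $(x_t,f_t)_{t\le T}$ are within total variation $\delta/(2000T)$. In regime II the garbage functions are linear.*

*Proof.* It suffices to construct a family satisfying the hypotheses of Lemma 5. The errors then add up to $O(n^3T/M)\le\delta/(2000T)$. A quantum machine with only classical inputs and outputs is equivalent to a computationally unbounded randomized player.

*Regime II.* Let $N=kn$. Set $h_i(x)=\langle\xi^{(i)},x\rangle/(L\sqrt n)$ with $\xi^{(i)}\in\mathbb R^n$ for $i\le k$, and $h_i=0$ for $i>k$. This family is legal.

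Let $A$ be the $k\times k$ matrix whose $j$th column consists of the first $k$ entries of $\mu_j$. Let $Y$ have rows $a_j-a_j'$. The difference of the two records is $AY/(\Gamma L\sqrt n)$, so the premise of (5) gives
$$\|AY\|_F\le2L^2n^{3/2}\Gamma\le M\Gamma .$$
By Lemma 2, with probability at least $1-n^2/M$ the least singular value of $A$ is at least $1/M$. On this event $\|Y\|_F\le M^2\Gamma\le\Delta/M^3$, so $\mu$ is resolving.

*Regime III.* We use only $h_1$, and regard each $\mu_j$ as a scalar. The idea is to hide a fine random pattern under the curvature of a quadratic.

Let $\kappa=\Delta/M^4$, and let $\chi(\tau)=\cos^2(\pi\tau/2)$ on $[-1,1]$ and $\chi=0$ elsewhere. The functions
$$\chi_c(x)=\prod_{i=1}^n\chi\big(x^{(i)}/\kappa-c_i\big),\qquad c\in\mathbb Z^n,$$
sum to $1$, and at most $2^n$ of them are positive at any point. Each has support of diameter $2\kappa\sqrt n$ and a Lipschitz gradient of norm at most $2\sqrt n/\kappa$. Its Hessian has norm at most $5n/\kappa^2$ almost everywhere.

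Keep the $N\le(7/\kappa)^n$ functions whose supports meet $\Omega$. Since $\Delta\le M^{-26}$, we have $L^2\le3n\ln(1/\Delta)$. Set
$$h_1(x)=\frac{\|x\|^2}8+\lambda\sum_c\xi_c\chi_c(x),\qquad\lambda=\frac{\kappa^2}{20n2^nL}.$$
When $\|\xi\|_\infty\le L$, the second term has Hessian norm at most $1/4$ and gradient norm at most $1/2$. Hence the family is legal.

Suppose two tuples satisfy the premise of (5). Join two of their $2k$ points when some $\chi_c$ is positive at both. For a connected component $\mathcal C$, let
$$\varepsilon_j=\mathbf 1[a_j\in\mathcal C]-\mathbf 1[a_j'\in\mathcal C].$$
Sum the difference of the records over those $c$ for which $\chi_c$ is positive somewhere on $\mathcal C$. There are at most $2k2^n$ such indices. The corresponding $\chi_c$ sum to $1$ at each point of $\mathcal C$ and vanish at the other points, so the result is $(\lambda/\Gamma)\sum_j\varepsilon_j\mu_j$. Therefore
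$$\Big|\sum_j\varepsilon_j\mu_j\Big|\le\frac{4k2^nL\Gamma}\lambda\le240n^3\,4^nM^8\ln(1/\Delta)\frac\Gamma{\Delta^2}\le\frac{3^{-n}}M .$$

For each nonzero $\varepsilon\in\{0,\pm1\}^k$, the sum $\sum_j\varepsilon_j\mu_j$ has density at most $1/(2\pi)$. So with probability at least $1-1/M$, no nonzero $\varepsilon$ satisfies this inequality. On that event $a_j$ and $a_j'$ always lie in the same component, and $\|a_j-a_j'\|\le4k\kappa\sqrt n\le\Delta/M^3$. ∎

Theorem 3 transfers classical lower bounds for any class of losses. The following one uses the method of [10]. We include a proof because we need bounded gradients and queries that adapt within a round.

**Lemma 6.** *Let $\mathcal K$ be the ball of radius $1/2$ about $0$, let $k\le n$, and let $T\ge n/k$. There is a distribution on sequences of $1$-Lipschitz linear losses under which every player making $k$ classical queries per round has expected regret at least $\frac1{70}\sqrt{nT/k}$.*

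**Theorem 4.** *Under the hypotheses of Theorem 3 and Lemma 6, an oblivious adversary forces expected regret at least $\frac1{100}\sqrt{nT/k}$ on every quantum player making $k$ calls per round.*

*Proof.* Draw the losses from Lemma 6 and the garbage from Theorem 3. The regret lies in $[-T,T]$, so the simulation changes its expectation by at most $1/1000$. ∎

For $k\ge2$ this matches the classical upper bound in Table 1.

**Remark 3 (one gradient).** The count $k^*$ is also exact for estimating a single gradient to the accuracy of Lemma 4, even when $r$ is close to $n$. Take an affine loss whose $n+1$ coefficients are independent $N(0,1/(64n))$. Any $k\le n$ classical values leave a unit direction of coefficient space unobserved. Since queries have norm at most $2$, the gradient part of that direction has norm at least $1/\sqrt5$. An estimate is thus within $5/M$ with probability $O(\sqrt n/M)$. Conditioning on the loss being $1$-Lipschitz at most doubles this probability, and Lemma 5 transfers the bound.

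**Corollary 1.** *Suppose the adversary keeps a copy of each returned value and nothing else. Two calls per round give the bounds of Theorems 1 and 2. With one call, the worst-case expected regret on the ball of radius $1/2$ is at least $T/3$.*

*Proof.* This is the case $r=1$, $h_1=f$, $\Gamma=\Delta$ and $\theta_{j1}=\theta_{j0}$, for which $m=1$ is admissible.

For one call, take $f_t(x)=\pm x^{(1)}+\Delta B_t$. The sign is uniform and common to all rounds, the $B_t$ are independent and uniform on $\{1,\dots,K\}$, and the offsets are uniform. A call measures the bounded integer $\lfloor\pm x^{(1)}/\Delta+\theta\rfloor$ and reports only its sum with $B_t$. As $K\to\infty$, the report becomes independent of that integer in total variation. By (4), the remaining effect on the query register does not depend on the sign. The expected regret therefore tends to $T/2$, uniformly over players. ∎

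## 4. Conclusion

The quantum advantage of [1] survives an adversary that does not erase its work. Below double precision, each retained number costs at most one more query. With logarithmically many guard bits it costs exactly one, and a player who is one query short can be simulated classically.

Several questions remain. We have not determined the regret for $k\le r$ in the window between regimes I and II. The factor $12^n$ in regime III costs $O(n)$ bits and may be unnecessary. Our lower bounds also use fresh rounding offsets in every call, and it would be interesting to know the critical count when the offsets are fixed.

## Appendix A. Notations and definitions

The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert-space or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Coordinates of $x$ are written $x^{(i)}$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. Trace distance is half the trace norm, so for pure states it is at most the distance between the vectors.

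A function $f$ is $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex. For a $1$-Lipschitz function on $\Omega$, this forces $\alpha\le1$.

For the analysis, a convex $1$-Lipschitz function $h$ on $\Omega$ is extended to $\mathbb R^n$ by $\inf_{y\in\Omega}\{h(y)+\|x-y\|\}$. The extension has the same two properties and is differentiable almost everywhere.

The Fourier kernel is $e^{-i\langle p,x\rangle}$. Measuring $\psi_\sigma$ in the Fourier basis gives $N(0,I/(4\sigma^2))$. Multiplying a state by $e^{i\langle a,x\rangle}$ shifts its Fourier outcome by $a$. Finally,
$$\langle\psi_\sigma(\cdot-a),\psi_\sigma\rangle=e^{-\|a\|^2/(8\sigma^2)},\qquad\|\psi_\sigma(\cdot-a)-\psi_\sigma\|\le\frac{\|a\|}{2\sigma}. \tag{6}$$

## Appendix B. Proof of Lemmas

### Proof of Lemma 1

Let $l=\|v\|>0$. Condition on the component of $z$ orthogonal to $v$, and let $\varphi(\tau)$ be the restriction of $h$ to the resulting line, parametrized at unit speed in direction $v$. A one-dimensional Gaussian of variance $R^2$ is a mixture of uniform laws on intervals $I$ centred at its mean, with
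$$\mathbb E[1/|I|]=\frac1{R\sqrt{2\pi}}\le\frac{0.4}R .$$
We may thus take $\tau$ uniform on $I$ and average at the end.

(a) Convexity gives $0\le B\le l\big(\varphi'(\tau+l)-\varphi'(\tau)\big)$. Since $|\varphi(\tau+l)-\varphi(\tau)|\le l$, the integral of the right side over $I$ is at most $2l^2$. Hence $\mathbb EB\le l^2/R$.

(b) By (a), the event $B>\epsilon\Gamma$ has probability at most $l^2/(R\epsilon\Gamma)$. We bound the measure of the other failures.

Split $I$ into three intervals according as $l\varphi'$ is below $-\epsilon\Gamma$, in $[-\epsilon\Gamma,\epsilon\Gamma]$, or above $\epsilon\Gamma$. The points $\tau$ for which $\tau+l$ is not in the same piece have measure at most $3l$.

On the middle piece $J$ we have $[a]=0$. There $\varphi$ has at most two monotone parts and total variation at most $\epsilon\Gamma|J|/l$. So $\lfloor\varphi/\Gamma\rfloor$ has at most $2+\epsilon|J|/l$ discontinuities. Each accounts for failures of measure at most $l$, giving $\epsilon|J|+2l$ in total.

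On an outer piece $J$ we have $[a]=a$. A failure with $B\le\epsilon\Gamma$ forces $\varphi(\tau+l)\in S$, where $S=\Gamma\mathbb Z+[0,\epsilon\Gamma)$. Let $w(y)$ be the absolute slope of the inverse of $\varphi|_J$. By convexity $w$ is nonincreasing in $y$, and $w\le l/(\epsilon\Gamma)$. The integral of $\mathbf 1_S-\epsilon$ over any interval is at most $\epsilon\Gamma$. The second mean value theorem therefore gives
$$\int_{\varphi(J)}(\mathbf 1_S-\epsilon)\,w\,dy\le l .$$
Thus $J\cap\varphi^{-1}(S)$ has measure at most $\epsilon|J|+l$.

The total measure is at most $\epsilon|I|+7l$. Dividing by $|I|$ and averaging proves (b). ∎

### Proof of Lemma 2

If the least singular value is below $1/M$, some column is within $\sqrt k/M$ of the span of the others. Condition on those others and choose a unit vector orthogonal to them. It has an entry of size at least $k^{-1/2}$, so its inner product with the remaining column has density at most $\sqrt k/2$. The event therefore has probability at most $k/M$ for each of the $k$ columns. ∎

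### Proof of Lemma 3

Let $\ell(x)=f(z)+\langle g,x-z\rangle$. We define a subspace $W$ and ideal garbage $H_j$ as follows.

- If $m=n$, take $W=\mathbb R^n$ and $H_j=\tilde h_j$.
- If $m=0$, take $W=\{0\}$ and $H_j=\big(\lfloor h_i(z)/\Gamma+\theta_{ji}\rfloor\big)_i$.
- If $m=r<n$, take $W=\operatorname{span}\{\nabla h_i(z)\}_{i\le r}$ and
$$H_j(x)=\Big(\Big\lfloor\frac{h_i(z)+[\langle\nabla h_i(z),x-z\rangle]}\Gamma+\theta_{ji}\Big\rfloor\Big)_{i=1}^r,$$
where $[\cdot]$ is as in Lemma 1 with $\epsilon=M^{-2}$.

In all cases $H_j(x)$ depends on $x$ only through its projection onto $W$.

Apart from the common factor $e^{-i\Lambda\nu_jq}$, the actual state after call $j$ and its ideal version are
$$\begin{aligned}
\Psi_j&=\psi_\sigma(x-z_j)\,e^{i\Lambda\nu_j\tilde f_j(x)}\,\psi_s\big(q-\tilde f_j(x)\big)\,|\tilde h_j(x)\rangle,\\
\Psi_j'&=\psi_\sigma(x-z_j)\,e^{i\Lambda\nu_j\ell(x)}\,\psi_s\big(q-\ell(z_j)\big)\,|H_j(x)\rangle .
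\end{aligned}$$
Let $X=z+v$, where $v=\rho u_j+\sigma Z$ and $Z\sim N(0,I)$ is independent of everything else. Then $\|\Psi_j-\Psi_j'\|^2$ is the average over $Z$ of the squared distance between the two unit vectors attached to $X$. The displacement $v$ is independent of $z$, and $\mathbb E\|v\|^2\le2nM^{20}\Delta^2$.

Call $X$ *good* if $X\in\Omega$, $f(X)-\ell(X)\le\Delta$ and $\tilde h_j(X)=H_j(X)$. We bound the three ways this can fail.

- The first condition fails with probability at most $\mathbb E\|X-x_t\|^2=O(n/M^4)$.
- By Lemma 1(a), the second fails with probability at most $2nM^{22}\Delta\le2n/M^4$.
- The third always holds if $m=n$. Otherwise $\Gamma\ge M^{26}\Delta^2$. Lemma 1(b), applied to $h_i+\Gamma\theta_{ji}$, bounds the probability that $X\in\Omega$ and entry $i$ differs by $O(n/M^2)$. For $m=0$ we must add the probability that $[\langle\nabla h_i(z),v\rangle]\ne0$. As $v=\sigma Z$, this is at most $\sigma^2M^4/\Gamma^2\le M^{-2}$.

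So $X$ is good except with probability $O(n^2/M^2)$. For good $X$ we have $|\tilde f_j(X)-\ell(X)|\le2\Delta$. By (6), the attached vectors are then within
$$2\Lambda\Delta|\nu_j|+\frac{2\Delta+\sigma|\langle g,Z\rangle|}{2s}\le\frac{2|\nu_j|+1+|\langle g,Z\rangle|}M .$$
It follows that $\mathbb E\|\Psi_j-\Psi_j'\|^2=O(n^2/M^2)$. Replacing all $m+1$ states by their ideal versions changes the joint law by $O(n^2/M)$.

In $\Psi_j'$ the value register is unentangled, and measuring it gives the second equation of (1). The factor $e^{i\Lambda\nu_j\ell(x)}$ shifts $p_j$ by $\nu_jg$. Without that factor, the state of the query and garbage registers does not involve $\nu$. It is the product of a state of the $W$-coordinates and $\mathsf E$ with a Gaussian in the $W^\perp$-coordinates.

Let $w_j\in W$ and $e_j\in W^\perp$ be the two components of its Fourier outcome, divided by $\Lambda$. They are jointly independent of $\nu$, and $\mathbb E\|e_j\|^2\le n/(4\sigma^2\Lambda^2)\le nM^{-10}$. ∎

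### Proof of Lemma 4

Work under the law (1). Let $U$ have rows $u_1,\dots,u_m$, and let $\zeta'=\big(s(\zeta_j-\zeta_0)/\rho\big)_{j=1}^m$. Define $w(c)$ and $e(c)$ in the same way as $p(c)$.

Since $\dim W\le m$, there is a unit vector $c^0$, depending only on $(w_j)$, with $w(c^0)=0$. By independence, $\langle\nu,c^0\rangle\sim N(0,1)$. Except with probability $O(n^2/M)$, all of the following hold:
$$|\langle\nu,c^0\rangle|\ge\frac1M,\qquad\sum_j\|e_j\|^2\le M^{-8},\qquad\|\zeta'\|\le M^{-2},\qquad\|z-x_t\|\le\frac1M,$$
$$\|U\|\le M,\qquad\|Uw\|\ge\|w\|/M\quad\text{for all }w\in W.$$
The first follows from the bound on the Gaussian density. The last follows from Lemma 2, because $U$ is independent of $W$, and we may enlarge $W$ to dimension $m$. The others follow from Markov's inequality.

For every feasible $c$,
$$p(c)-g=w(c)+e(c),\qquad\|e(c)\|\le M^{-3}.$$
The residual vector in Step 4 is $Uw(c)+Ue(c)-\zeta'$, which is within $2M^{-2}$ of $Uw(c)$. The point $c^0/\langle\nu,c^0\rangle$ is feasible, and its residual has norm at most $2M^{-2}$. By minimality, $\|Uw(\hat c)\|\le4M^{-2}$, and hence $\|w(\hat c)\|\le4/M$. Thus $\|p(\hat c)-g\|\le5/M$. Projection onto the unit ball does not increase this error. Including the error from Lemma 3, the failure probability is $O(n^2/M)\le\delta/T$.

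On the successful event $z\in\Omega$, so for $y\in\mathcal K$,
$$\begin{aligned}
f(y)&\ge f(z)+\langle g,y-z\rangle+\tfrac\alpha2\|y-z\|^2\\
&\ge f(x_t)+\langle\hat g_t,y-x_t\rangle+\tfrac\alpha2\|y-x_t\|^2-\frac{7+\alpha}M .
\end{aligned}$$
Since $\alpha\le1$, this gives (2). ∎

### Proof of Lemma 5

Here $x\in\Omega$ denotes the projected query point. We drop the conditioning on $\xi$, at a cost of $M^{-2}$. By (4), call $j$ adds $\tilde f_j(x)$ to the value register, applies a phase independent of $\xi$, and applies the phase $e^{i\langle\xi,b_j(x)\rangle}$.

**Recording.** Fix a resolving $\mu$ and the offsets $\theta_{j0}$. Purify the player's operations, and hold $\xi$ in a register $\Xi$ with initial state $\psi_1$. Let $\varpi$ be the Fourier variable of $\Xi$. Call $j$ is now a unitary $V_j$, controlled on $x$, that translates $\varpi$ by $b_j(x)$.

Truncate the initial state to $\|\varpi\|_\infty\le L$, which costs trace distance at most $1/M$. Say that $(a_1,\dots,a_i)\in\Omega^i$ *explains* $\varpi$ if
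$$\Big\|\varpi-\sum_{j\le i}b_j(a_j)\Big\|_\infty\le L .$$
After $i$ calls, the state is supported on the compact set $S_i$ of values explained by some $i$-tuple. For $\varpi\in S_i$, let $a^i(\varpi)$ be the lexicographically first such tuple. This choice is measurable.

Put $l=\Delta/M^3$. If $\varpi\in S_{i-1}$, then both $(a^{i-1}(\varpi),x)$ and $a^i(\varpi+b_i(x))$ explain $\varpi+b_i(x)$. Pad the two tuples with equal points and apply (5). Their corresponding entries differ by at most $l$.

**Inserting a linear phase.** Fix $j$ and $\omega\in\mathbb R^n$. For $i\ge j$, let $Z_i$ act on $\Xi$ as multiplication by $\exp(\mathrm i\langle\omega,a^i_j(\varpi)\rangle)$ on $S_i$, and as the identity elsewhere. The operator $V_i^{-1}Z_iV_i$ multiplies by the same function evaluated at $\varpi+b_i(x)$. The preceding paragraph therefore gives
$$\big\|(e^{\mathrm i\langle\omega,x\rangle}V_j-Z_jV_j)\,\mathbf 1_{S_{j-1}}\big\|\le l\|\omega\|,$$
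$$\big\|(V_iZ_{i-1}-Z_iV_i)\,\mathbf 1_{S_{i-1}}\big\|\le l\|\omega\|\qquad(i>j).$$
The player's operations commute with every $Z_i$. So a phase $e^{\mathrm i\langle\omega,x\rangle}$ inserted at call $j$ can be moved to the end, with total error at most $kl\|\omega\|$. There it becomes $Z_k$, which acts only on $\Xi$ and does not affect the player's state. The argument is unchanged if other calls already carry such phases.

Let $\varsigma=\Delta/M^2$. Insert independent phases with $\omega_j\sim N(0,I/(4\varsigma^2))$ in all $k$ calls. This changes the output by at most
$$\frac{k^2l\sqrt n}{2\varsigma}\le\frac{n^3}M .$$
Now undo the truncation and average over $\mu$ and the offsets. This adds an error of $O(n^2/M)$.

**Making the query classical.** Averaging over $\omega_j$ multiplies the $(x,x')$ entry of the density matrix by $e^{-\|x-x'\|^2/(8\varsigma^2)}$. By (6), the same channel results from the measurement with Kraus operators $\psi_\varsigma(x-o)$, $o\in\mathbb R^n$, when its outcome is forgotten.

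The simulator draws $\xi$, $\mu$ and the offsets itself, and applies the garbage phases. It performs this measurement and queries $f$ classically at the projection $\bar o$ of $o$ onto $\Omega$. It then adds $\tilde f_j(\bar o)$ in place of $\tilde f_j(x)$.

The offset $\theta_{j0}$ is independent of the state entering call $j$. For every $x$, (4) gives
$$\Pr_{o,\theta_{j0}}\big[\tilde f_j(\bar o)\ne\tilde f_j(x)\big]\le\frac{\mathbb E\|o-x\|}\Delta\le\frac{\sqrt n}{M^2}.$$
On any input, the two isometries that retain $o$ thus have outputs at mean squared distance at most $4\sqrt n/M^2$. Replacing the calls one at a time costs at most $2kn^{1/4}/M$. The total error is $O(n^3/M)$. ∎

### Proof of Lemma 6

Let $\beta$ be uniform on $\{\pm1\}^n$ and let $\varepsilon=1/(16\sqrt{kT})$. Take $f_t=\langle g_t,\cdot\rangle$, where the $g_t$ are independent given $\beta$ and have mean $\varepsilon\beta$. By linearity, we may assume that the player observes $g_t$ along $k$ adaptively chosen orthonormal directions.

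Let $P_\beta$ be the law of the transcript, and let $\beta^i$ be $\beta$ with entry $i$ set to zero. We choose the law of $g_t$ so that
$$\sum_{i=1}^n\mathrm{KL}(P_\beta\,\|\,P_{\beta^i})\le32n\varepsilon^2kT=\frac n8. \tag{7}$$

If $T\le n^3$, take $g_t\sim N(\varepsilon\beta,I/(64n))$. An observation along the unit vector $v$ contributes $32n\varepsilon^2(v^{(i)})^2$ to term $i$, so the chain rule gives (7).

If $T>n^3$, give $g_t$ the density $1+n\varepsilon\langle\beta,g\rangle\ge1/2$ with respect to the uniform law on the unit sphere. Let $\Pi$ project onto the directions observed in the round. Under the uniform law, the unobserved part of $g$ has conditional mean zero, and $\mathbb E\|\Pi g\|^2=k/n$. So the observations have likelihood ratio $1+n\varepsilon\langle\beta,\Pi g\rangle$. Bounding KL by $\chi^2$, the round contributes at most $2n^2\varepsilon^2\cdot k/n$ to the sum, and (7) follows.

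The mutual information between $\beta_i$ and the transcript is at most $\mathbb E_\beta\mathrm{KL}(P_\beta\|P_{\beta^i})$. By (7) and Pinsker's inequality, the posterior mean $\bar\beta_t$ before round $t$ satisfies $\mathbb E\|\bar\beta_t\|^2\le n/4$. For the comparator $y=-\beta/(2\sqrt n)$,
$$\mathbb E\langle g_t,x_t-y\rangle\ge\frac\varepsilon2\big(\sqrt n-\mathbb E\|\bar\beta_t\|\big)\ge\frac{\varepsilon\sqrt n}4 .$$
Summing over $t$ gives $\frac1{64}\sqrt{nT/k}$.

It remains to enforce the Lipschitz bound in the Gaussian case. Since $\varepsilon\sqrt n\le1/16$, Gaussian concentration gives $\Pr[\|g_t\|>1]\le e^{-21n}$. Replace each such $g_t$ by $0$. By Cauchy–Schwarz, the expected regret changes by at most $2T\sqrt{Te^{-21n}}\le10^{-4}\sqrt T$, which leaves the stated bound. ∎
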